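# Short Proofs of Monotone Irreducibility and Relevancy for Acyclic Relational Features, with a Corrected Uniqueness Statement

Claude

*Autonomous unpublished manuscript*

## Abstract

We give short proofs for the two theorems of Kuželka and Železný (2009) on block-wise construction of tree-shaped features, each feature being taken with its assignment of inputs and outputs. The theorem on H-reducibility follows by choosing a shallowest literal moved by a substitution. Monotonicity of irrelevancy follows from one set identity, with no induction. The remaining claim, that deleting irrelevant blocks with pairwise distinct domains leaves a unique set, is false as stated. We give a three-block counterexample and prove a replacement: for any finite set of blocks of one type, one-at-a-time deletion of $E^+$-irrelevant blocks leaves a unique set of *domains on positive examples*. We also determine exactly when the surviving blocks themselves are unique.

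## 1. Introduction

A propositionalization system turns relational examples into a table whose columns are first-order conjunctions, called features. The system RELF of Kuželka and Železný (2009), henceforth KŽ, assembles tree-shaped features from smaller blocks and discards useless blocks early. Two theorems support this pruning. Their Theorem 3.3 characterizes H-reducible blocks and shows that reducibility passes to any feature built from them. Their Theorem 4.4 states (i) that irrelevancy passes on in the same way, and (ii) that repeated deletion of irrelevant blocks has a unique result.

We prove Theorem 3.3 and Theorem 4.4(i) in full, directly from the definitions. Theorem 4.4(ii) cannot be proved as stated, because it is false. We refute it and prove a corrected version.

Each argument is simpler than the original one. For reducibility, KŽ study the complement of the image of a substitution, extract a subtree from it, and enlarge a pair of subtrees until they become siblings. Our single choice of a literal gives the siblings at once. For irrelevancy, KŽ use an induction on depth that follows a domain-computing algorithm, together with a transformation of the feature and of the background theory. We need none of these. For uniqueness, transitivity of one relation replaces their graph argument.

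Several ingredients have precedents. Removing a subtree made redundant by a sibling is familiar from tree pattern queries (Amer-Yahia et al., 2001; Ramanan, 2002) and from reduced concepts of the description logic $\mathcal{EL}$ (Küsters, 2001). Our quadratic test is a simulation computation of the kind Ramanan uses, and choosing a moved vertex nearest the root is a standard device for trees. Identity (1) below is the join on a shared variable that underlies acyclic query evaluation (Yannakakis, 1981). The uniqueness proof adapts the usual argument that irreducible elements belong to every generating set, as in formal concept analysis (Ganter & Wille, 1999). No result from these works is assumed. Our comparison is with the conference text of KŽ. We have not examined the proofs in the later accounts (Kuželka & Železný, 2011; Kuželka, 2013) and claim no priority over them.

Section 2 fixes the language. Sections 3 and 4 treat irreducibility and relevancy, Section 5 draws the consequences for pruning, and Section 6 concludes.

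## 2. Features

We identify a conjunction $F$ with its set of literals and write $|F|$ for their number. A *template* is a finite set of ground atoms whose argument places are marked as inputs ($+$) or outputs ($-$). Each atom has at most one input. The constants, called *types*, are strictly ordered so that the input of an atom precedes its outputs. We fix a template and consider conjunctions without constants or function symbols that some substitution maps into it. Their argument places inherit the marks.

**Definition 2.1 (Feature)** *In a* feature*, each variable has exactly one output occurrence and at least one input occurrence. A* pos feature *$F$ has one exceptional variable $\mathsf p(F)$, with no output occurrence. A* neg feature *$F$ has one exceptional variable $\mathsf n(F)$, with no input occurrence.*

A literal $l$ is the *parent* of $l'$ if the input of $l'$ is an output of $l$. As in KŽ, this relation makes the conjunction a tree with a single root, of depth 0. In a pos feature, $\mathsf p(F)$ is the input of the root. The arguments of any literal are distinct variables.

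Two distinct literals are *siblings* if they have the same input variable. We write $F_l$ for the subtree rooted at $l$. For non-root $l$, these subtrees are the pos features *contained* in $F$. We also call pos features *blocks*. Every variable other than $\mathsf p(F)$ occurs in one literal as an output and otherwise only in children of that literal, which gives two facts.

- **(T1)** If literals of depths $d$ and $d+1$ share a variable, the first is the parent of the second, and the variable is the input of the second.
- **(T2)** For non-root $l$, the input of $l$ is the only variable that $F_l$ shares with the rest of $F$.

Depth depends on the assignment of inputs and outputs. A pos feature has only one assignment, because $\mathsf p(F)$ is its only variable occurring once and so determines the root. Other features may have several. We regard the assignment as part of the feature, so the same one is used in both directions of an equivalence.

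**Definition 2.2 (Graft)** *Let $F^-$ be a neg feature and $A$ a finite nonempty set of blocks whose input type is that of $\mathsf n(F^-)$. The* graft *$F^-\oplus A$ is the conjunction of $F^-$ and the members of $A$, after each $\mathsf p(G)$, $G\in A$, is renamed to $\mathsf n(F^-)$ and all other variables are renamed apart.*

**Running Example** We use the template
$$\{car(-c),\ has(+c,-l),\ box(+l),\ tri(+l),\ circ(+l),\ large(+l)\}.$$
Grafting $\{box(X),tri(X)\}$ onto $car(C)\wedge has(C,L)$ yields $car(C)\wedge has(C,L)\wedge box(L)\wedge tri(L)$.

## 3. Irreducibility

**Definition 3.1 (H-reducibility)** *An* H-substitution *from $F$ to $G$ is a substitution $\theta$ such that $F\theta\subseteq G$ and each $l\theta$ has the same depth in $G$ as $l$ has in $F$. If one exists, we write $F\preceq_H G$. A (pos) feature $F$ is* H-reducible *if $F\preceq_H G\preceq_H F$ for some (pos) feature $G$ with $|G|<|F|$.*

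**Lemma 3.2** *An H-substitution $\theta$ from $F$ to $G$ preserves parents and input variables. Hence it restricts to an H-substitution from $F_l$ to $G_{l\theta}$ for every $l$.*

**Proof** For non-root literals, apply (T1) to the images of a literal and its parent. Now let $F$ and $G$ be pos features. Each output of the root of $F$ is the input of a child, so it goes to an output of the root of $G$. Thus $\mathsf p(G)$ must be the image of the remaining argument, $\mathsf p(F)$. ∎

**Theorem 3.3** *Let $F$ be a feature or a pos feature.*

*(i) $F$ is H-reducible if and only if it has siblings $l,m$ with $F_l\preceq_H F_m$.*

*(ii) If $F$ is an H-reducible pos feature, then every graft $F^-\oplus A$ with $F\in A$ is H-reducible.*

*(iii) H-reducibility of $F$ can be decided in time polynomial in $|F|$.*

**Proof** (i ⇒) Compose the H-substitutions from $F$ to a smaller $G$ and back. The resulting $\theta$ has $|F\theta|<|F|$, so it moves some literal. Let $l$ be a moved literal of least depth. It is not the root, which is alone at depth 0. Its parent is fixed, and therefore so is its input variable. By Lemma 3.2, $l\theta$ is a sibling of $l$ and $F_l\preceq_H F_{l\theta}$.

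(i ⇐) The conjunction $G=F\setminus F_l$ is a (pos) feature, since $m$ still uses the input variable of $l$. Inclusion gives $G\preceq_H F$. An H-substitution from $F_l$ to $F_m$ fixes their common input, so by (T2) it extends by the identity on $G$. As $l$ and $m$ have equal depth, this gives $F\preceq_H G$.

(ii) The siblings supplied by (i) remain siblings in the graft, with the same subtrees.

(iii) For non-root $l,m$, we have $F_l\preceq_H F_m$ exactly when both of the following hold:

- $l$ and $m$ have the same predicate and input position;
- for every $j$ and every child $l'$ attached to the $j$-th argument of $l$, some child $m'$ attached to the $j$-th argument of $m$ satisfies $F_{l'}\preceq_H F_{m'}$.

Necessity is Lemma 3.2. For sufficiency, map the arguments of $l$ to those of $m$ and add the substitutions for the children. By (T2) they overlap only at the inputs of the children, where they agree by Lemma 3.2.

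Tabulate this recurrence from the leaves upward. An entry $(l',m')$ is consulted only for the pair of parents of $l'$ and $m'$, so there are $O(|F|^2)$ lookups. Then apply (i). ∎

If a feature comes without an assignment, we can run the test for every admissible root. A root determines the orientation of the tree. Its admissibility is checked in polynomial time by computing, from the leaves upward, the template atoms to which each literal can be mapped.

**Running Example** In
$$car(C)\wedge has(C,L_1)\wedge box(L_1)\wedge has(C,L_2)\wedge box(L_2)\wedge tri(L_2),$$
the substitution $\{L_1/L_2\}$ moves $has(C,L_1)$ and $box(L_1)$. The shallower of the two is the root of the removable block.

## 4. Relevancy

Fix a Horn background theory $B$ with minimal model $m(B)$, and sets $E^+$ and $E^-$ of positive and negative examples. A conjunction *covers* an example $I$ if one of its groundings is true in $m(B)\cup I$. Following Lavrač et al. (1999), a feature is *$E^+$-irrelevant* if another feature covers every positive example that it covers, and covers no negative example that it does not. Exchanging $E^+$ and $E^-$ gives the $E^-$ version of each definition and result below.

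**Definition 4.1 (Domain)** *For a block $F$, let $\mathsf{dom}_I(F)$ be the set of terms $t$ such that $F\{\mathsf p(F)/t\}$ covers $I$. The* positive *and* negative domains *of $F$ are*
$$P(F)=\{(I,t): I\in E^+,\ t\in\mathsf{dom}_I(F)\},$$
$$N(F)=\{(I,t): I\in E^-,\ t\in\mathsf{dom}_I(F)\}.$$
*For a nonempty set $A$ of blocks, put $P(A)=\bigcap_{G\in A}P(G)$ and $N(A)=\bigcap_{G\in A}N(G)$.*

**Definition 4.2 (Irrelevant Block)** *A nonempty set $A$* dominates *$F$, written $F\sqsubseteq A$, if $P(F)\subseteq P(A)$ and $N(A)\subseteq N(F)$. A block $F\in S$ is* $E^+$-irrelevant in $S$ *if a subset of $S\setminus\{F\}$ dominates it. An* outcome *of $S$ is a set obtained by deleting, one at a time, blocks that are $E^+$-irrelevant in the current set, until there are none.*

In this notation, Theorem 4.4 of KŽ assumes that $S=\{F_1,\dots,F_n\}$ consists of blocks of one input type, that the pairs $(P(F_i),N(F_i))$ are distinct, and that $F_1\sqsubseteq S\setminus\{F_1\}$. It asserts that (i) every graft $F^-\oplus\{F_1\}$ is $E^+$-irrelevant, and (ii) $S$ has a unique outcome. We first dispose of the second assertion.

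**Proposition 4.3** *Some set of three blocks satisfies all these assumptions and has three different outcomes.*

**Proof** Let $B=\emptyset$, $S=\{box(X),tri(X),circ(X)\}$ and $J=\{car(c),has(c,o)\}$. Take
$$E^+=\{J\cup\{box(o),tri(o),circ(o)\}\},$$
$$E^-=\{J\cup\{box(o)\},\ J\cup\{tri(o)\},\ J\cup\{circ(o)\}\}.$$
The three positive domains are equal, and the negative domains are pairwise disjoint singletons. So each block is dominated by the other two together, but by neither alone. Every two-element subset of $S$ is therefore an outcome. ∎

The proof in KŽ correctly notes that two blocks, each of which helps to dominate the other, agree on positive examples. It then asserts the same for negative examples. There, however, the inclusions compare the two domains only inside the domains of the other dominating blocks. In our example $box(X)$ and $tri(X)$ each help to dominate the other, yet their negative domains differ.

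The next theorem contains assertion (i), without the assumption of distinct domains, and replaces assertion (ii).

**Theorem 4.4** *Let $S$ be a finite set of blocks of one input type.*

*(i) If $F\in S$ is dominated by $A\subseteq S\setminus\{F\}$, then every graft $F^-\oplus\{F\}$ is $E^+$-irrelevant, as witnessed by $F^-\oplus A$.*

*(ii) For every outcome $S'$, each member of $S$ is dominated by a subset of $S'$. The set $\{P(F):F\in S'\}$ is the same for all outcomes. In particular, the outcome is unique if the members of $S$ have distinct positive domains.*

*(iii) Let $K$ consist of the members of $S$ that are not $E^+$-irrelevant in $S$. The outcome is unique if and only if each member of $S$ is dominated by a subset of $K$. In that case the outcome is $K$.*

**Proof** (i) Let $D_I$ be the set of values taken by $\mathsf n(F^-)$ in the groundings of $F^-$ that are true in $m(B)\cup I$. The parts of a graft share only this variable. Hence, for any nonempty $C\subseteq S$,
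$$F^-\oplus C\text{ covers }I\iff D_I\cap\bigcap_{G\in C}\mathsf{dom}_I(G)\neq\emptyset. \tag{1}$$
Changing $C$ from $\{F\}$ to $A$ can only enlarge this intersection on positive examples and only shrink it on negative ones.

(ii) Intersecting the defining inclusions shows that domination is transitive:
$$F\sqsubseteq A\ \text{ and }\ G\sqsubseteq A_G\text{ for all }G\in A\quad\Longrightarrow\quad F\sqsubseteq\bigcup_{G\in A}A_G. \tag{2}$$
Initially each block $F$ is dominated by $\{F\}$. By (2), after each deletion it is still dominated by a subset of the remaining blocks. This proves the first claim.

Let $S'$ and $S''$ be outcomes and let $F\in S'$. Choose $A\subseteq S''$ dominating $F$, and for each $G\in A$ choose $A_G\subseteq S'$ dominating $G$. By (2), the union of the $A_G$ dominates $F$. Since $F$ cannot be deleted from $S'$, it belongs to some $A_G$. Then $P(F)\subseteq P(G)\subseteq P(F)$, so $P(F)$ also occurs in $S''$. Symmetry completes the proof.

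(iii) Members of $K$ are never deleted. If subsets of $K$ dominate all of $S$, every other block can be deleted for as long as it is present, so the outcome is $K$. Conversely, any block outside $K$ can be deleted first. A unique outcome must therefore equal $K$, and (ii) gives the required domination. ∎

Identity (1) uses nothing about the shape of $F^-$. It holds for any conjunction with a designated variable, including one to which other blocks are already attached.

The word "irrelevant" in assertion (ii) of KŽ could also be read as involving both classes. This does not rescue the assertion.

- Suppose a block may be deleted when it is $E^+$-irrelevant *or* $E^-$-irrelevant. Proposition 4.3 is unchanged, since its negative domains are incomparable and no block is ever $E^-$-irrelevant.
- Suppose a block must be *both*. Add $large(o)$ to every negative example, and add $F_1=large(X)$ to $S$. The assumptions of KŽ still hold. The new block makes each old block $E^-$-irrelevant, is never $E^-$-irrelevant itself, and cannot help to make an old block $E^+$-irrelevant. Again there are three outcomes.

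Under the second rule, uniqueness does hold if the positive domains are distinct and the negative domains are distinct. Let $K^+$ and $K^-$ be the two versions of $K$. Their members are never deleted, and by Theorem 4.4 every other block stays deletable. The outcome is $K^+\cup K^-$.

Two rules more restrictive than that of KŽ give uniqueness under their original assumption of distinct pairs $(P(F),N(F))$. If only singletons may dominate, the proof of (ii) has $A=\{G\}$ and $A_G=\{F\}$, which also yields $N(F)=N(G)$. If the same set must dominate $F$ in both the $E^+$ and the $E^-$ sense, apply (ii) with both classes replaced by $E^+\cup E^-$. This is allowed because the proof never uses disjointness of the classes.

## 5. Algorithm

Theorem 4.4 has three consequences for a step that filters $E^+$-irrelevant blocks from a finite set $S$ of one input type.

First, deleting blocks one at a time is safe in any order. Given a nonempty $A\subseteq S$ and an outcome $S'$, replace each member of $A$ by a subset of $S'$ that dominates it. The union $A'$ satisfies $P(A)\subseteq P(A')$ and $N(A')\subseteq N(A)$. By (1), $F^-\oplus A'$ covers every positive example covered by $F^-\oplus A$ and no additional negative example. This guarantee does not need uniqueness.

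Second, deleting all irrelevant blocks simultaneously, that is, keeping only $K$, can be unsafe. In Proposition 4.3 the set $K$ is empty, although $car(C)\wedge has(C,L)\wedge box(L)\wedge tri(L)$ separates the two classes perfectly.

Third, a canonical result is available without any assumption of distinct domains. Group the blocks by positive domain, and treat each group $A$ as one unit, always grafted as a whole, with domains $P(A)$ and $N(A)$. Each block is dominated by its group, so nothing is lost in the sense above. The units have distinct positive domains, and the proof of Theorem 4.4(ii) uses only the sets $P$ and $N$. The surviving units are therefore independent of the order of deletion.

## 6. Conclusions

The two monotonicity properties behind block-wise feature construction each rest on one observation. A shallowest moved literal is sent to a sibling, and a graft depends on its blocks only through the intersection of their domains. The uniqueness claim of KŽ fails under its stated assumptions. It becomes true when the blocks have distinct domains on positive examples, and one-at-a-time deletion of $E^+$-irrelevant blocks is safe even when they do not.
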